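\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{An elementary proof of the R-linear convergence of\\
stable gradient-adjusted RMSProp on least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable gradient-adjusted root mean square propagation (SGA-RMSProp) is an
adaptive mini-batch method of Li, Xu, and Xing. They proved its R-linear
convergence on the consistent linear least squares problem by estimating a
product of dependent random matrices with the matrix Bernstein inequality.
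This paper gives a short, self-contained proof of their theorem, with the same
step size and constants. Each iteration is written as a contraction plus a
gradient error, and the only probabilistic estimate is the variance of a sample
mean. The argument also removes the logarithm of the dimension from the
convergence factor and the batch size, and it recovers their result for the
inconsistent problem with a smaller radius.
\end{abstract}

\section{Introduction}\label{sec:intro}
For the minimization of a finite sum $f=\sum_{i=1}^n f_i$ over $\R^d$, root mean
square propagation (RMSProp), due to Tieleman and Hinton \cite{TH}, iterates
\begin{align}
 u_{k,j}&=\beta_k u_{k-1,j}+(1-\beta_k)g_{k,j}^2,\qquad j=1,\dots,d,
 \label{eq:u}\\
 x_{k+1}&=x_k-\eta D_kg_k,\qquad
 D_k:=\operatorname{diag}\big(u_{k,1}^{-1/2},\dots,u_{k,d}^{-1/2}\big).
 \label{eq:x}
\end{align}
Here $g_k$ is a stochastic gradient, $\eta$ is the step size, and $\beta_k$ is
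the discounting factor. We consider the linear least squares problem (LLSP)
\begin{equation}\label{eq:llsp}
 \min_{x\in\R^d}\ f(x)=\tfrac12\|Ax-b\|^2,
\end{equation}
where $A=(a_1,\dots,a_n)^\top\in\R^{n\times d}$ has full column rank. Its
minimizer is denoted by $x^*$. The problem is consistent if $Ax^*=b$ and
inconsistent otherwise. At iteration $k$, a batch of $B$ indices
$\xi_1,\dots,\xi_B$ is drawn, independently of each other and of the past, with
$\mathbb{P}(\xi_i=j)=p_j>0$ for $j=1,\dots,n$. The stochastic gradient is
\begin{equation}\label{eq:g}
 g_k=\frac1B\sum_{i=1}^B\frac{1}{p_{\xi_i}}\,a_{\xi_i}
 \big(a_{\xi_i}^\top x_k-b_{\xi_i}\big).
\end{equation}

With $D_k\equiv I$, the scheme is stochastic gradient descent. Strohmer and
Vershynin \cite{SV} proved linear convergence for the special case known as the
randomized Kaczmarz method. Moorman et al.\ \cite{MTMN} treated mini-batches by
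computing second moments. Bollapragada et al.\ \cite{BCW} analyzed mini-batch
heavy ball momentum through concentration inequalities for sums and products of
random matrices.

In RMSProp, the matrix $D_k$ is built from the same batch as the gradient it
multiplies, so $D_kg_k$ is difficult to average. For a constant discounting
factor, Dereich and Jentzen \cite{DJ} obtained error bounds that contain a
residual of order $(1-\beta)^2$. Li, Xu, and Xing \cite{LXX} introduced
SGA-RMSProp, which chooses $\beta_k$ so that $D_k$ stays bounded and changes
slowly. Their main result \cite[Theorem~4.3]{LXX} is its R-linear convergence on
the consistent LLSP. Their proof, the only earlier one we know of, expresses the
error through a product of random transition matrices. It refactors the product
so that the $k$th batch is paired with $D_{k-1}$, which is independent of that
batch. The factors are then estimated by successive conditioning and by the
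Weyl, Ky Fan, and matrix Bernstein inequalities.

The observation of the present paper is that $D_kg_k$ never has to be averaged.
The step with the \emph{exact} gradient is a contraction in the norm defined by
$D_k^{-1}$, whatever value $D_k$ takes. In the remaining term
$D_k(g_k-\nabla f(x_k))$, the matrix can be bounded by a constant. Expectations
are taken only after this, when the dependence between $D_k$ and $g_k$ no longer
matters. What is left to estimate is the length of one random vector.

The ingredients are known. Combettes and V\~u \cite{CV} analyzed deterministic
iterations with errors in slowly changing norms, and our inequality
\eqref{eq:step} is of their variable metric quasi-Fej\'er type. Beznosikov et
al.\ \cite{BAKTG} used such norms for RMSProp scaling in saddle point problems,
and the same weights appear in the factorization in \cite{LXX}. Friedlander and
Schmidt \cite{FS} studied mini-batching as a gradient method with errors. The
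variance formula we use appears, in matrix form, in \cite{MTMN,BCW,LXX}. For
sketched ridge regression, Ma et al.\ \cite{MLD} likewise saved a logarithm by
controlling one vector in place of a spectral norm.

This paper makes the following contributions.
\begin{itemize}
\item We prove \cite[Theorem~4.3]{LXX} for all parameter values that it allows,
with all of its constants (Theorem~\ref{thm:main}). The proof needs no matrix
product, no decoupling of $D_k$ from $g_k$, and none of the three inequalities
named above. No result of \cite{LXX} is assumed.
\item The same proof lowers the sufficient batch size by a factor of at least
$2\log(2d)$ (Corollary~\ref{cor:batch}) and covers the inconsistent LLSP
(Theorem~\ref{thm:inconsistent}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and collects the elementary tools.
Section~\ref{sec:alg} recalls the algorithm and derives its basic property.
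Section~\ref{sec:conv} contains the convergence proofs, and
Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of
a matrix, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. Logarithms
are natural. Put $H:=A^\top A$, and let $\lambda_1=\|A\|^2$ and $\lambda_d>0$ be
its largest and smallest eigenvalues. The normal equations
$A^\top(Ax^*-b)=0$ give $\nabla f(x)=H(x-x^*)$.

The algorithm has parameters $0<\underline u\le\overline u$ and $\varepsilon>0$.
We write
\[
 \theta:=\frac{\underline u}{\overline u},\quad
 \alpha:=\frac{2}{\lambda_1+\lambda_d},\quad
 \delta:=\alpha\theta\lambda_d,\quad
 L:=\max_{1\le j\le n}\frac{\|a_j\|^2}{p_j},\quad
 \sigma_0:=\sqrt{\frac{\lambda_1(L-\lambda_d)}{B}}.
\]
Note that $0<\delta\le1$ and
$L=\sum_j p_jL\ge\sum_j\|a_j\|^2=\operatorname{tr}H\ge\lambda_d$.

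\subsection{Linear algebra}
The following is the usual contraction estimate for a preconditioned gradient
step.

\begin{lemma}\label{lem:contract}
If $P$ is symmetric and $\theta I\preceq P\preceq I$, then
$\|I-\alpha P^{1/2}HP^{1/2}\|\le1-\delta$.
\end{lemma}

\begin{proof}
A unit vector $v$ satisfies $\theta\le\|P^{1/2}v\|^2\le1$. Hence
\[
 \delta=\alpha\theta\lambda_d\le\alpha\,v^\top P^{1/2}HP^{1/2}v
 \le\alpha\lambda_1=2-\alpha\lambda_d\le2-\delta .
\]
So the symmetric matrix $I-\alpha P^{1/2}HP^{1/2}$ has its eigenvalues in
$[-(1-\delta),\,1-\delta]$.
\end{proof}

\subsection{Probability theory}
We use two facts about a square integrable random vector $\zeta$. The first is
the Cauchy--Schwarz inequality $\E\|\zeta\|\le(\E\|\zeta\|^2)^{1/2}$. The second
is that the mean $\bar\zeta$ of $B$ independent copies of $\zeta$ satisfies
\begin{equation}\label{eq:mean}
 \E\|\bar\zeta-\E\zeta\|^2=\frac{\E\|\zeta\|^2-\|\E\zeta\|^2}{B},
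\end{equation}
because the cross terms have mean zero when the square is expanded.

\section{SGA-RMSProp}\label{sec:alg}
The algorithm of \cite{LXX} starts from a given $x_1$ and from
$u_{0,j}=\overline u^{-2}$, $j=1,\dots,d$. Iteration $k\ge1$ has three steps.
\begin{enumerate}
\item Draw a batch and form $g_k$ by \eqref{eq:g}.
\item If $g_{k,j}^2\le u_{k-1,j}$ for some $j$, set $\beta_k=1$. Otherwise choose
\begin{equation}\label{eq:beta}
 \beta_k\in\left[\max_{1\le j\le d}\left\{
 \frac{g_{k,j}^2-\underline u^{-2}}{g_{k,j}^2-u_{k-1,j}},\
 \frac{g_{k,j}^2-(1+\varepsilon)^2u_{k-1,j}}{g_{k,j}^2-u_{k-1,j}},\ 0
 \right\},\ 1\right].
\end{equation}
\item Compute $u_k$ and $x_{k+1}$ by \eqref{eq:u} and \eqref{eq:x}.
\end{enumerate}
The choice in \eqref{eq:beta} may follow any rule that does not use later
batches. Thus $x_k$ is independent of the $k$th batch. We normalize the
preconditioner by setting $P_k:=D_k/\overline u$, so that $P_0=I$.

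\begin{proposition}[cf.\ {\cite[Proposition~3.1]{LXX}}]\label{prop:P}
For every $k\ge1$,
\begin{equation}\label{eq:P}
 \theta I\preceq P_k\preceq P_{k-1}\preceq I
 \qquad\text{and}\qquad P_{k-1}\preceq(1+\varepsilon)P_k .
\end{equation}
\end{proposition}

\begin{proof}
It suffices to show that, for all $j$,
\[
 u_{k-1,j}\le u_{k,j}\le\min\{\underline u^{-2},\,(1+\varepsilon)^2u_{k-1,j}\}.
\]
By induction we may assume $u_{k-1,j}\le\underline u^{-2}$, so the claim holds if
$\beta_k=1$. If $g_{k,j}^2>u_{k-1,j}$ for all $j$, then
$u_{k,j}=g_{k,j}^2-\beta_k(g_{k,j}^2-u_{k-1,j})$ decreases in $\beta_k$. It is at
most $c$ exactly when $\beta_k\ge(g_{k,j}^2-c)/(g_{k,j}^2-u_{k-1,j})$. Hence the
interval \eqref{eq:beta} consists of exactly those $\beta_k\in[0,1]$ for which
the claim holds.
\end{proof}

\section{Convergence analysis of SGA-RMSProp}\label{sec:conv}
As in \cite{LXX}, the step size is
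$\eta=2/\big(\overline u(\lambda_1+\lambda_d)\big)$ throughout, so that
$\eta D_k=\alpha P_k$. Define the iterate error $e_k:=x_k-x^*$ and the gradient
error $w_k:=g_k-He_k$. Then \eqref{eq:x} reads
\begin{equation}\label{eq:e}
 e_{k+1}=(I-\alpha P_kH)e_k-\alpha P_kw_k .
\end{equation}

\subsection{Consistent LLSP}
We first bound the gradient error.

\begin{lemma}\label{lem:noise}
If $Ax^*=b$, then $\E\|w_k\|\le\sigma_0\,\E\|e_k\|$.
\end{lemma}

\begin{proof}
Given $x_k$, the $B$ summands in \eqref{eq:g} are independent and identically
distributed, with mean $A^\top(Ax_k-b)=He_k$. By \eqref{eq:mean} and
$H^2\succeq\lambda_dH$,
\begin{equation}\label{eq:var}
 \E\big[\|w_k\|^2\mid x_k\big]
 =\frac1B\Big(\sum_{j=1}^n\frac{\|a_j\|^2}{p_j}(a_j^\top x_k-b_j)^2
 -\|He_k\|^2\Big)
 \le\frac{L\|Ax_k-b\|^2-\lambda_d\|Ae_k\|^2}{B}.
\end{equation}
If $Ax^*=b$, the right side equals
$(L-\lambda_d)\|Ae_k\|^2/B\le\sigma_0^2\|e_k\|^2$. Cauchy--Schwarz gives
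$\E[\|w_k\|\mid x_k]\le\sigma_0\|e_k\|$, and we take expectations.
\end{proof}

The bound of \cite{LXX} contains constants $\rho,\gamma_1,\dots,\gamma_K\in(0,1]$.
They are specified in its proof as deterministic upper bounds
\begin{equation}\label{eq:constants}
 \|D_K^{1/2}\|\,\|D_0^{-1/2}\|\le\rho,\qquad
 \|D_k^{1/2}D_{k-1}^{-1/2}\|\le\gamma_k,\quad k=1,\dots,K.
\end{equation}
By Proposition~\ref{prop:P}, one may always take them all equal to $1$. We allow
every choice for which \eqref{eq:constants} holds almost surely, and we write
$G:=(\gamma_1\cdots\gamma_K)^{1/K}$. The outer inequality in \eqref{eq:main}
below is \cite[Theorem~4.3]{LXX}.

\begin{theorem}\label{thm:main}
Let the LLSP \eqref{eq:llsp} be consistent, and let $\{x_k\}$ be generated by
SGA-RMSProp with $\eta=2/\big(\overline u(\lambda_1+\lambda_d)\big)$, any
$\varepsilon>0$, and any $B\ge1$. Then, for every $K\ge1$ and all constants as in
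\eqref{eq:constants},
\begin{equation}\label{eq:main}
 \E\|x_{K+1}-x^*\|\le\rho\,\|x_1-x^*\|\,(G\mu)^K
 \le\rho\,\|x_1-x^*\|\,\gamma^K,
\end{equation}
where $\mu:=(1-\delta)(1+\varepsilon)+\alpha\sigma_0$ and
\begin{align*}
 \gamma&:=G\left(1-\frac{2(\underline u\lambda_d-\overline u\sigma)}
 {\overline u(\lambda_1+\lambda_d)}+\varepsilon\right),\\
 \sigma&:=\sqrt{\frac{2(L-\lambda_d)\|A\|^2\log(2d)}{B}}
 +\frac{(L-\lambda_d)\log(2d)}{3B}.
\end{align*}
\end{theorem}

\begin{proof}
Put $z_k:=P_{k-1}^{-1/2}e_k$. Multiplying \eqref{eq:e} by $P_k^{-1/2}$ gives
\[
 z_{k+1}=\big(I-\alpha P_k^{1/2}HP_k^{1/2}\big)P_k^{-1/2}e_k
 -\alpha P_k^{1/2}w_k .
\]
By \eqref{eq:constants} and \eqref{eq:P}, we have
$P_k\preceq\gamma_k^2P_{k-1}\preceq\gamma_k^2(1+\varepsilon)P_k$ and
$P_{k-1}\preceq I$. It follows that $\gamma_k\sqrt{1+\varepsilon}\ge1$ and
\[
 \|P_k^{1/2}\|\le\gamma_k,\qquad
 \|P_k^{-1/2}e_k\|\le\sqrt{1+\varepsilon}\,\|z_k\|
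 \le\gamma_k(1+\varepsilon)\|z_k\| .
\]
The triangle inequality and Lemma~\ref{lem:contract} now give, almost surely,
\begin{equation}\label{eq:step}
 \|z_{k+1}\|\le\gamma_k\big((1-\delta)(1+\varepsilon)\|z_k\|+\alpha\|w_k\|\big).
\end{equation}
Since $\|e_k\|\le\|z_k\|$, Lemma~\ref{lem:noise} turns this into
$\E\|z_{k+1}\|\le\gamma_k\mu\,\E\|z_k\|$. Together with $z_1=e_1$ and
$\|e_{K+1}\|=\|P_K^{1/2}z_{K+1}\|\le\rho\|z_{K+1}\|$, this proves the first
inequality in \eqref{eq:main}.

Finally, $2\log(2d)>1$ implies $\sigma_0\le\sigma$. Hence
$G\mu\le G(1-\delta+\varepsilon+\alpha\sigma)=\gamma$, which proves the second.
\end{proof}

A sufficient batch size can be read off from $\mu$.

\begin{corollary}\label{cor:batch}
Suppose that
\begin{equation}\label{eq:batch}
 B\ge\frac{16\lambda_1(L-\lambda_d)}{\theta^2\lambda_d^2},\qquad
 0<\varepsilon\le\frac{\delta}{4}
 =\frac{\underline u\lambda_d}{2\overline u(\lambda_1+\lambda_d)} .
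\end{equation}
Then $\mu\le1-\delta/2$. Consequently, in the setting of Theorem~\ref{thm:main},
\[
 \E\|x_{K+1}-x^*\|\le\rho\,\|x_1-x^*\|\,\big(G(1-\delta/2)\big)^K .
\]
\end{corollary}

\begin{proof}
The condition on $B$ says that $\alpha\sigma_0\le\delta/4$. Thus
$\mu\le1-\delta+\varepsilon+\alpha\sigma_0\le1-\delta/2$.
\end{proof}

The conclusion and the range of $\varepsilon$ are those of
\cite[Corollary~4.4]{LXX}. The batch size required there is at least
$32\log(2d)\lambda_1L/(\theta^2\lambda_d^2)$, so it satisfies \eqref{eq:batch}.

\begin{remark}\label{rem:eps}
At the cost of a larger prefactor, the restriction on $\varepsilon$ can be
dropped. Multiply \eqref{eq:e} by $H^{1/2}$ in place of $P_k^{-1/2}$, and note
that $\|H^{1/2}v\|=\|Av\|$. The symmetric matrices $H^{1/2}P_kH^{1/2}$ and
$P_k^{1/2}HP_k^{1/2}$ have the same eigenvalues, so Lemma~\ref{lem:contract} gives
\[
 \|Ae_{k+1}\|\le(1-\delta)\|Ae_k\|+\alpha\sqrt{\lambda_1}\,\|w_k\| .
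\]
In the consistent case, \eqref{eq:var} gives
$\sqrt{\lambda_1}\,\E\|w_k\|\le\sigma_0\,\E\|Ae_k\|$. Therefore, for every
$\varepsilon>0$,
\[
 \E\|x_{K+1}-x^*\|\le\sqrt{\lambda_1/\lambda_d}\;\|x_1-x^*\|\,
 (1-\delta+\alpha\sigma_0)^K .
\]
For $B$ as in \eqref{eq:batch}, the factor $1-\delta+\alpha\sigma_0$ is at most
$1-3\delta/4$.
\end{remark}

\subsection{Inconsistent LLSP}
Neither \eqref{eq:var} nor \eqref{eq:step} used consistency, so only the
conclusion of Lemma~\ref{lem:noise} has to change. Let $r^*:=Ax^*-b$ and
$\tau:=\sqrt{L/B}\,\|r^*\|$.

\begin{theorem}\label{thm:inconsistent}
Let $b$ be arbitrary, let $\eta$, $\rho$, and $G$ be as in
Theorem~\ref{thm:main}, and assume \eqref{eq:batch}. Then
\[
 \E\|x_{K+1}-x^*\|\le\rho\,\|x_1-x^*\|\,\big(G(1-\delta/2)\big)^K+R,
 \qquad R:=\frac{2\tau}{\theta\lambda_d}.
\]
\end{theorem}

\begin{proof}
Since $A^\top r^*=0$, we have $\|Ax_k-b\|^2=\|Ae_k\|^2+\|r^*\|^2$. The right side
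of \eqref{eq:var} is therefore at most
$\sigma_0^2\|e_k\|^2+\tau^2\le(\sigma_0\|z_k\|+\tau)^2$, and so
$\E\|w_k\|\le\sigma_0\,\E\|z_k\|+\tau$. By \eqref{eq:step}, $\mu\le1-\delta/2$,
and $\gamma_k\le1$,
\[
 \E\|z_{k+1}\|\le\gamma_k(1-\delta/2)\,\E\|z_k\|+\alpha\tau .
\]
When this is iterated, the additive terms contribute at most
$\alpha\tau\sum_{i\ge0}(1-\delta/2)^i=R$. The claim follows from $z_1=e_1$,
$\|e_{K+1}\|\le\rho\|z_{K+1}\|$, and $\rho\le1$.
\end{proof}

The theorem of \cite[Section~4.2]{LXX} has the same first term, and its
hypotheses imply \eqref{eq:batch}. Its bound on the radius is at least
$\sqrt{2\log(d+1)/\theta}\,R\ge R$. It therefore follows from
Theorem~\ref{thm:inconsistent}.

\section{Concluding remarks}\label{sec:end}
Both convergence theorems of \cite{LXX} follow from the one-step inequality
\eqref{eq:step} and the variance formula \eqref{eq:var}. The algorithm enters
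only through $P_0=I$ and \eqref{eq:P}, so the proofs apply to any rule that
produces such matrices from the current and earlier batches. The original proof
also bounds the expected spectral norm of the product of transition matrices.
That intermediate estimate is not part of either theorem, and it is neither used
nor reproved here.

Our bounds do not explain the fast initial phase observed in the experiments of
\cite{LXX}. Indeed, $\gamma_k\sqrt{1+\varepsilon}\ge1$ forces
$G\mu\ge1-\delta\ge(\lambda_1-\lambda_d)/(\lambda_1+\lambda_d)$, which is the
factor of gradient descent with the optimal fixed step size. An explanation
would need information about $D_k$ beyond \eqref{eq:P} and
\eqref{eq:constants}.

\begin{thebibliography}{99}

\bibitem{BAKTG}
A.~Beznosikov, A.~Alanov, D.~Kovalev, M.~Tak\'a\v{c}, and A.~Gasnikov,
\emph{On scaled methods for saddle point problems}, arXiv:2206.08303, 2022.

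\bibitem{BCW}
R.~Bollapragada, T.~Chen, and R.~Ward,
\emph{On the fast convergence of minibatch heavy ball momentum},
arXiv:2206.07553, 2022.

\bibitem{CV}
P.~L. Combettes and B.~C. V\~u,
\emph{Variable metric quasi-Fej\'er monotonicity},
Nonlinear Anal., 78 (2013), pp.~17--31.

\bibitem{DJ}
S.~Dereich and A.~Jentzen,
\emph{Convergence rates for the RMSprop optimizer with full control of the
hyperparameters}, arXiv:2608.30382, 2026.

\bibitem{FS}
M.~P. Friedlander and M.~Schmidt,
\emph{Hybrid deterministic-stochastic methods for data fitting},
SIAM J. Sci. Comput., 34 (2012), pp.~A1380--A1405.

\bibitem{LXX}
R.~Li, J.~Xu, and W.~Xing,
\emph{Stable gradient-adjusted root mean square propagation on least squares
problem}, arXiv:2411.15877, 2024.

\bibitem{MLD}
L.~Ma, Q.~Li, and P.~Drineas,
\emph{The advantages of fresh sketching for ridge regression},
arXiv:2609.38565, 2026.

\bibitem{MTMN}
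J.~D. Moorman, T.~K. Tu, D.~Molitor, and D.~Needell,
\emph{Randomized Kaczmarz with averaging},
BIT Numer. Math., 61 (2021), pp.~337--359.

\bibitem{SV}
T.~Strohmer and R.~Vershynin,
\emph{A randomized Kaczmarz algorithm with exponential convergence},
J. Fourier Anal. Appl., 15 (2009), pp.~262--278.

\bibitem{TH}
T.~Tieleman and G.~Hinton,
\emph{Lecture 6.5---RMSProp: Divide the gradient by a running average of its
recent magnitude}, Coursera: Neural Networks for Machine Learning, 2012.

\end{thebibliography}
\end{document}
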